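# On Trading Cache for Servers in the Low Memory Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $N$ files, $K$ users and $L<K$ servers over a random linear network on $\mathbb F_{2^m}$, in the limit of large $m$. For $K=N$ and distinct requests, Shariatpanahi and Khalaj showed that a cache of size $M=1/K$ makes up for one missing server. In that setting we show that a cache of size $\rho/K$ nearly makes up for $\rho\ll K$ missing servers. More generally, for every $L$ and every $M\le 1-L/K$, the cut-set bound $K(1-M)/L$ is achieved within a factor $1+2M^2/(1-M)^2$. For arbitrary requests, we determine the optimal delivery time exactly, over all placements, when $M\le N/K$, $N\ge K\ge6$ and $(K-L)(K-L+1)\le 2K$. Together the two results show that distinct requests need not be the worst case. Both schemes treat packets as polynomials in the network coefficients and cancel interference with their formal derivatives.

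## I. Introduction

Coded caching [1] uses content stored during off-peak hours to make one transmission useful to several users. With a single server and small caches, it can pay to store combinations of different files. Chen, Fan and Letaief [2] met the cut-set bound in this way for $N\le K$ and $M\le1/K$, and their idea was extended to larger caches in [3], [4].

With $L$ servers behind a linear network, the scheme of [5] has delivery time $(K-t)/\min(K,L+t)$ for integer $t=KM/N$, so the gains from servers and caches add. Converses supporting this formula assume uncoded placement and one-shot linear delivery [6], [7]. On time-varying wireless channels, interference alignment can do better, and gives the delivery time within constant factors [8], [9]. A constant factor does not determine how much a small cache saves. Shariatpanahi and Khalaj [10] obtained an exact answer at one point. For $K=N$, distinct requests, $M=1/K$ and $L$ dividing $K-1$, the optimal time is $(K-1)/L$. Thus $K-1$ servers with these caches achieve $T=1$, as $K$ servers do without caches.

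This paper asks how far that exchange of cache for servers continues. We work in the finite-field network of [5], with the field size tending to infinity, and prove two results.

The first keeps $K=N$ and distinct requests. For integers $1\le\rho\le K-L$, the optimal time at $M=\rho/K$ exceeds $(K-\rho)/L$ by at least $\lfloor\rho^2/4\rfloor/(KL)$ and at most $\rho(\rho-1)/((K-\rho)L)$. In particular, $L=K-\rho$ servers achieve $T=1+\rho(\rho-1)/L^2$ with a cache of $\rho/K$ files. The scheme of [5] needs at least $\rho/2$ files to reach $T=1$.

The second allows arbitrary requests. If $N\ge K\ge 6$ and $(K-L)(K-L+1)\le2K$, the optimal time for $M\le N/K$ is
$$\frac KL-\frac{(K-L+1)(K+L)}{2L}\cdot\frac MN .$$
This value was achieved for $K-L=1$ in [5], and for $K-L=2$ on the wireless channel in [9]. Our result allows about $\sqrt{2K}$ missing servers, and its converse covers coding across files.

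Signalling on monomials in the channel coefficients is due to Cadambe and Jafar [11], and extension fields were used for alignment in [12]. The step that we believe to be new is to differentiate the packets with respect to those coefficients. Our converses adapt the single-server arguments of [13] and [14].

Section II gives the model. Section III proves the two results, one in each subsection, and Section IV concludes.

## II. System Model

There are $K$ users and $L<K$ servers. The servers hold independent uniform files $W_1,\dots,W_N$ of $F$ bits each. In each slot they send a vector $\mathbf x\in\mathbb F_q^L$, where $q=2^m$, and user $k$ receives $\mathbf h_k^T\mathbf x$. As in [5], the matrix $\mathbf H\in\mathbb F_q^{K\times L}$ with rows $\mathbf h_k^T$ is uniformly random and does not change with time. It is known to all parties during delivery.

In the *placement phase*, user $k$ stores a function $Z_k$ of the library, chosen without knowledge of $\mathbf H$ or the requests. In the *delivery phase*, user $k$ requests $W_{d_k}$ and the servers send a block $\mathbf X$ of $n$ slots. Each user must recover its file without error from $Z_k$ and its received block $Y_k$. The *delivery time* is $T=nm/F$.

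A pair $(M,T)$ is achievable if the following holds for every $\epsilon>0$ and all large $m$. There are a file size $F$ and caches of at most $(M+\epsilon)F$ bits such that, with probability at least $1-\epsilon$ over $\mathbf H$, every allowed request vector is delivered in time at most $T+\epsilon$. We write $T^*_{\rm d}(M)$ for the least achievable time when the requests are distinct, as in [10], and $T^*_{\rm a}(M)$ when all requests are allowed. Both functions are convex, by memory sharing. In the converses, entropies are measured in units of $F$ bits, and we omit $\epsilon$, which vanishes in the limit.

With probability tending to one, any $L$ rows of $\mathbf H$ are independent. Zero-forcing then gives any $L$ users one symbol each in a slot. Rotating over the users, $K$ slots unicast $L$ symbols to every user. In particular, $(0,K/L)$ is achievable.

## III. The Low Memory Regime

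Both schemes use the following notation. Fix $1\le\rho\le K-L$. Let $G$ be a $\rho\times K$ matrix of indeterminates, with columns $g_k=(g_{k,1},\dots,g_{k,\rho})^T$. Let $\mathbb K$ be the field of rational functions in these indeterminates over $\mathbb F_2$, and let $\mathbb K_0$ be its subfield of squares. The $\kappa=2^{K\rho}$ squarefree monomials form a basis of $\mathbb K$ over $\mathbb K_0$, and partial derivatives are $\mathbb K_0$-linear. Minus signs are kept only for readability.

Let $\nu(D)=\binom{D+K\rho}{K\rho}$ be the number of monomials of total degree at most $D$. Let $D_1$ be the largest integer with $\nu(D_1)\le m-\sqrt m$, and put $D=D_1-\lfloor\sqrt{D_1}\rfloor$. A *packet* is a string of $\nu(D)$ bits, read as a polynomial of degree at most $D$. Since $\nu$ is a polynomial function, $\nu(D)/m\to1$.

A *signal* is an element of $\mathbb K$ computed from a fixed number of packets by a $\mathbb K_0$-linear map that does not depend on $m$. Sums, fixed multiples and derivatives of signals are signals. Following the delivery tables of [10], a *row* is a list $(y_1,\dots,y_K)$ of signals, where $y_k$ is to be given to user $k$. The row is *valid* if
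$$\sum_{k=1}^K g_ky_k=0 .$$
Lemma 1 below shows that valid rows cost $(K-\rho)/L$ slots each.

### A. Problem Parameters: $K=N$, $M=\rho/K$, $L\le K-\rho$, Distinct Requests

The idea already appears with two missing servers.

**Example 1.** Let $K=N=10$, $L=8$ and $\rho=2$, and write $g_k=(s_k,t_k)^T$. Split each file into packets $W_n^1,\dots,W_n^8$. Each user $i\le8$ stores the two polynomials
$$Z_i=\sum_{n=1}^{10}g_nW_n^i ,$$
and can compute $a_i,p_i\in\mathbb K$ with $Z_i=a_ig_i+(0,p_i)^T$.

Suppose that user $k$ requests $W_k$. The servers solve $\sum_{k=1}^{10}g_kp_k=0$ for $p_9$ and $p_{10}$, and unicast these to users 9 and 10, respectively. Differentiating this equation with respect to $t_i$ gives
$$\sum_{k=1}^{10}g_k\frac{\partial p_k}{\partial t_i}=-(0,p_i)^T .$$
Hence the following eight rows are valid.

| Row | User $i$ | User $k\ne i$ | Slots |
|---|---|---|---|
| $i=1,\dots,8$ | $W_i^i-a_i+\partial p_i/\partial t_i$ | $W_k^i+\partial p_k/\partial t_i$ | 1 each |

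User $k$ knows $p_k$, so it can remove all eight derivatives and decode. Two unicast symbols have thus made all eight rows valid.

We now repeat the scheme, rotating the roles of the users and sending the unicast symbols eight at a time. This gives $M=\frac8{10}\cdot\frac28=\frac15$ and $T=(8+\frac28)/8=\frac{33}{32}$. The cut-set bound is $1$, while memory sharing in the scheme of [5] gives $\frac65$.

The general statement is as follows.

**Theorem 1.** *Suppose that $K=N$ and that $\rho$ is an integer with $1\le\rho\le K-L$. Then*
$$\frac{\lfloor\rho^2/4\rfloor}{KL}\;\le\;T^*_{\rm d}\Big(\frac\rho K\Big)-\frac{K-\rho}{L}\;\le\;\frac{\rho(\rho-1)}{(K-\rho)L}. \tag{1}$$
*For all real $M$ with $0\le M\le1-L/K$,*
$$\frac{K(1-M)}L\le T^*_{\rm d}(M)\le\Big(1+\frac{2M^2}{(1-M)^2}\Big)\frac{K(1-M)}L. \tag{2}$$

The proof needs two lemmas. The cyclic schedule in the first generalizes Examples 3 and 4 of [10].

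**Lemma 1.** *With probability tending to one as $m\to\infty$, the following hold for given signals and all values of the packets.*

*(a) A signal can be represented by one symbol of $\mathbb F_q$.*

*(b) A valid row that is zero outside a fixed set of $L+\rho$ users can be delivered in one slot.*

*(c) Any $L$ valid rows can be delivered in $K-\rho$ slots.*

*Proof.* (a) Each packet has the form $\sum_\mu f_\mu^2\mu$, where $\mu$ runs over the squarefree monomials and $f_\mu^2$ is a polynomial of degree at most $D$. A signal is therefore a linear combination of such polynomials $f_\mu^2$ with finitely many fixed coefficients in $\mathbb K$. After multiplication by a fixed common denominator, it is a polynomial of degree at most $D+O(1)\le D_1$. This takes at most $m$ bits.

(b) Let $B$ be the set of users. By (a), we may multiply the row by a fixed nonzero polynomial so that its entries are polynomials of degree at most $D_1$.

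Call $\Gamma\in\mathbb F_q^{\rho\times K}$ *good* if evaluation at $G=\Gamma$ is injective on the polynomials over $\mathbb F_2$ of degree at most $D_1$. By the Schwartz–Zippel lemma and a union bound, a uniform $\Gamma$ fails to be good with probability at most
$$2^{\nu(D_1)}D_1/q\le m2^{-\sqrt m}.$$
The submatrix $\Gamma_B$ with columns in $B$ has rank $\rho$ with probability tending to one. Given this, its kernel is uniform among the $L$-dimensional subspaces of $\mathbb F_q^B$. So all but a vanishing fraction of these subspaces equal $\ker\Gamma_B$ for some good $\Gamma$.

The submatrix $\mathbf H_B$ with rows in $B$ has rank $L$ with probability tending to one, and its column space is then also uniform. Hence, with probability tending to one, that column space equals $\ker\Gamma_B$ for a good $\Gamma$, which all parties choose from $\mathbf H$ by a fixed rule.

Evaluating $\sum_kg_ky_k=0$ at $\Gamma$ shows that $(y_k(\Gamma))_{k\in B}=\mathbf H_B\mathbf x$ for some $\mathbf x$. The servers send $\mathbf x$. User $k\in B$ receives $y_k(\Gamma)$, which determines $y_k$. The other users ignore the slot.

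(c) Let the rows be $y^{(1)},\dots,y^{(L)}$, and let $P=[K-\rho]$. Any $\rho$ columns of $G$ are independent. So for $k\in P$ there is a unique $w^{(k)}\in\ker G$ that equals $1$ at $k$ and $0$ on the rest of $P$. We have $y^{(j)}=\sum_{k\in P}y_k^{(j)}w^{(k)}$.

Choose distinct $\theta_t\in\mathbb K$ for $t\in P$. Let $J_k=\{k,\dots,k+L-1\}$, taken cyclically in $P$. Define signals $z_{k,t}$, $t\in J_k$, by the Vandermonde system
$$\sum_{t\in J_k}\theta_t^{\,j-1}z_{k,t}=y_k^{(j)},\qquad j\in[L].$$
Each $t$ lies in exactly $L$ of the sets $J_k$. Hence the valid row $v^{(t)}=\sum_{k:\,t\in J_k}z_{k,t}w^{(k)}$ is zero outside $L+\rho$ users, and takes one slot by (b). Since $\sum_t\theta_t^{\,j-1}v^{(t)}=y^{(j)}$, every user can compute its entry of each $y^{(j)}$. ∎

Define the $\mathbb K_0$-linear map $\nabla:\mathbb K^\rho\to\mathbb K^K$ by
$$(\nabla p)_i=\sum_{a=1}^\rho\frac{\partial p_a}{\partial g_{i,a}} .$$

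**Lemma 2.** *If $p_1,\dots,p_K\in\mathbb K^\rho$ satisfy $\sum_kg_kp_k^T=0$, then*
$$\sum_{k=1}^Kg_k(\nabla p_k)_i=-p_i\qquad\text{for every } i\in[K].$$

*Proof.* For each $b\in[\rho]$, the product rule gives
$$0=\sum_a\frac{\partial}{\partial g_{i,a}}\sum_kg_{k,b}\,p_{k,a}=p_{i,b}+\sum_kg_{k,b}(\nabla p_k)_i .\qquad∎$$

*Proof of Theorem 1.* Split each file into $KL$ blocks of $K-\rho$ packets. Assign to each block a set $S$ of $\rho$ cyclically consecutive users, using each of the $K$ such sets $L$ times. Each block is handled by Algorithm 1, where $\delta_{ki}$ is the Kronecker delta.

> **Algorithm 1** (one block, with user set $S$)
>
> *Placement*
> 1. Label the packets of file $n$ as $W_n^i$, $i\notin S$.
> 2. Each user $i\notin S$ stores the $\rho$ polynomials $Z_i=\sum_ng_nW_n^i$.
>
> *Delivery, when $d_k=k$ for all $k$*
>
> 3. For $i\notin S$, put $a_i=Z_{i,1}/g_{i,1}$ and $p_i=Z_i-a_ig_i$.
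> 4. Solve $\sum_{k=1}^Kg_kp_k^T=0$ for the vectors $p_k$, $k\in S$.
> 5. Unicast $p_k$ to user $k$, for each $k\in S$.
> 6. For each $i\notin S$, deliver the row $y_k^{(i)}=W_k^i-\delta_{ki}a_i+(\nabla p_k)_i$, $k\in[K]$.

It suffices to treat $d_k=k$. For any other permutation, let $\sigma$ be the automorphism of $\mathbb K$ that renames $g_{d_k}$ as $g_k$. It permutes the set of packets, and $\sigma(Z_i)=\sum_kg_k\sigma(W_{d_k}^i)$. All parties run the delivery on the packets $\sigma(W^i_{d_k})$, and the users apply $\sigma^{-1}$ at the end.

Step 4 has a unique solution because the columns $g_k$, $k\in S$, form a basis. The first coordinate of $p_i$ is zero for $i\notin S$, so it is also zero for the users in $S$. Step 5 therefore sends $\rho-1$ signals to each of them. The rows in Step 6 are valid, since Lemma 2 gives
$$\sum_kg_ky_k^{(i)}=Z_i-a_ig_i-p_i=0 .$$
Every user $k$ knows $p_k$, and also knows $a_k$ if $k\notin S$. It therefore recovers all the packets $W_k^i$.

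We now count, using Lemma 1. A file has $KL(K-\rho)$ packets. Each user stores $\rho$ symbols in each of $L(K-\rho)$ blocks, so $M\to\rho/K$. The $KL(K-\rho)$ rows take $K(K-\rho)^2$ slots. Each user also receives $L\rho(\rho-1)$ unicast symbols, which take $K\rho(\rho-1)$ slots in all. Thus
$$T\to\frac{K(K-\rho)^2+K\rho(\rho-1)}{KL(K-\rho)},$$
which is the upper bound in (1). That bound also holds at $\rho=0$, by zero-forcing.

For the upper bound in (2), write $x=KM=\rho+\theta$ with $\rho=\lfloor x\rfloor$. Memory sharing gives
$$LT^*_{\rm d}(M)-(K-x)\le\frac{\rho^2-\rho+2\rho\theta}{K-\lceil x\rceil}\le\frac{2x^2}{K-x},$$
where we used $K-\lceil x\rceil\ge1$.

For the lower bounds we follow [13]. Let $0\le j<K$ and $s=K-j$. Let a set $U$ of $s$ users request the files $W_{[s]}$, and let the other users request the remaining files. Put $\eta=H(Z_{[K]}\mid W_{[s]})$, so that $\eta\le j$. Then
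$$\begin{aligned}LT\ge H(\mathbf X\mid Z_U)&\ge H(W_{[s]}\mid Z_U)+H(W_{s+1},\dots,W_K\mid Z_{[K]},W_{[s]})\\&\ge s-sM+H(Z_U\mid W_{[s]})+j-\eta .\end{aligned}$$
By Han's inequality, the average of $H(Z_U\mid W_{[s]})$ over $U$ is at least $s\eta/K$. Hence
$$LT\ge K-(K-j)M-j^2/K .$$
Taking $j=0$ gives the lower bound in (2). Taking $M=\rho/K$ and $j=\lfloor\rho/2\rfloor$ gives the lower bound in (1). ∎

At $\rho=1$ the two sides of (1) agree, which gives the result of [10] in this model without the divisibility condition. For $2\le\rho\le K/2$, they determine the excess over the cut-set bound within a factor of $8$.

For comparison, the cut-set bound allows a saving of $KM/L$ over the cacheless time $K/L$. Our scheme obtains at least a fraction $1-2M/(1-M)$ of this saving, for every $K$ and $L$ in the range of (2). The scheme of [5] obtains the fraction $(K+L)/(K(L+1))<2/(L+1)$. Uncoded caching with plain zero-forcing obtains the fraction $1/K$.

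### B. Problem Parameters: $M\le N/K$, $(K-L)(K-L+1)\le2K$, Arbitrary Requests

Throughout this subsection $\rho=K-L$, so each valid row takes one slot. Put $c=\binom\rho2$. The condition $\rho(\rho+1)\le2K$ is equivalent to $c\le L$.

**Example 2.** Let $K=N=6$, $L=3$ and $M=1$. Split each file into six packets, and let user $i$ store $W_n^i$ for every $n$. As in [1], it suffices to give the sum
$$A_{ki}=A_{ik}=W_{d_k}^i+W_{d_i}^k$$
to users $k$ and $i$, for all $k\ne i$.

These sums fill a symmetric matrix $A$ except for its diagonal. The six matrices $g_kg_k^T$ form a basis of the symmetric $3\times3$ matrices, as one sees by specializing the $g_k$ to the unit vectors and their pairwise sums. So the diagonal can be chosen to make $GAG^T=0$.

Let $A_k$ be column $k$ of $A$, and put $p_k=GA_k$. By symmetry and Lemma 2, the six rows
$$y_k^{(i)}=A_{ki}+(\nabla p_k)_i+(\Lambda p_k)_i,\qquad i\in[6],$$
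are valid for any fixed $\Lambda\in\mathbb K^{6\times3}$. For a suitable $\Lambda$, given in the proof below, user $k$ can recover $A_k$ from its six entries. Hence $T=1$, which Theorem 2 shows to be optimal. The scheme of [5] gives $\frac54$, and uncoded caching with plain zero-forcing gives $\frac53$.

**Theorem 2.** *Let $\rho=K-L$, and define*
$$\overline T(M)=\frac KL-\frac{(\rho+1)(K+L)}{2L}\cdot\frac MN .$$

*(a) If $\rho(\rho+1)\le2K$ and $0\le M\le N/K$, then $T_{\rm a}^*(M)\le\overline T(M)$.*

*(b) If $N\ge(\rho+1)(K+L)/(2L)$, then $T_{\rm a}^*(M)\ge\overline T(M)$ for all $M$.*

*In particular, if $N\ge K\ge6$ and $\rho(\rho+1)\le2K$, then $T_{\rm a}^*(M)=\overline T(M)$ for $0\le M\le N/K$.*

In Example 2 we have $c=L$, and each user spends a whole slot on its diagonal entry, which it does not want. When $c<L$, the next lemma reduces this cost to $c/L$ of a slot, by treating many matrices together.

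The lemma uses the following theorem on non-commutative rank [15, Theorem 1], [16, Theorem 1.5].

> Let $\mathcal B$ be a linear space of square matrices over an infinite field. Suppose that, for every subspace $\mathcal W$, the span $\mathcal B(\mathcal W)$ of $\{Bw:B\in\mathcal B,\ w\in\mathcal W\}$ has dimension at least $\dim\mathcal W$. Then for some $e\ge1$ there is an invertible $e\times e$ block matrix whose blocks all lie in $\mathcal B$.

**Lemma 3.** *Suppose that $c\le L$. There are an integer $e\ge1$ and a $\mathbb K_0$-subspace $\mathcal D\subseteq\mathbb K^{Le}$ with the following properties.*

*(a) An element of $\mathcal D$ whose first $ce$ coordinates vanish is zero.*

*(b) For any off-diagonal entries $A_{ki}=A_{ik}\in\mathbb K^{Le}$, there are diagonal entries $A_{kk}\in\mathcal D$, depending $\mathbb K_0$-linearly on them, such that $GAG^T=0$ in each of the $Le$ coordinates.*

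*Proof.* Let $G_0$ consist of the last $\rho$ columns of $G$, and write
$$\widetilde G=G_0^{-1}G=[\,x_1\ \cdots\ x_L\mid I\,].$$
The $K\rho$ entries of $G_0,x_1,\dots,x_L$ generate $\mathbb K$. So the squarefree monomials in them also form a basis of $\mathbb K$ over $\mathbb K_0$.

Let $Q$ be the contribution of the off-diagonal entries of $A$ to $\widetilde GA\widetilde G^T$. It is symmetric, and its diagonal is zero because the characteristic is two. Thus $GAG^T=0$ is equivalent to
$$\sum_{l=1}^Lx_{l,a}x_{l,b}A_{ll}=Q_{ab}\quad(a<b), \tag{3}$$
$$A_{L+a,L+a}=\sum_{l=1}^Lx_{l,a}^2A_{ll}\quad(a\in[\rho]). \tag{4}$$
The coefficients in (4) lie in $\mathbb K_0$. So if $A_{11},\dots,A_{LL}$ lie in $\mathcal D$, the entries defined by (4) do too, and only (3) needs attention. If $c=0$, take $e=1$ and $\mathcal D=0$. Assume from now on that $c\ge1$. Let $V$ be the $c\times L$ matrix with columns $v_l=(x_{l,a}x_{l,b})_{a<b}$.

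We first show that
$$\dim_{\mathbb K}\operatorname{span}_{\mathbb K}(V\mathcal U)\ge\min(j,c)\ge jc/L \tag{5}$$
for every $\mathbb K_0$-subspace $\mathcal U\subseteq\mathbb K_0^L$ of dimension $j$. The second inequality holds because $j\le L$ and $c\le L$. For the first, assume $j\ge1$ and put $j'=\min(j,c)$. Let the columns of $R$ be $j'$ independent vectors of $\mathcal U$, and let $V'$ consist of $j'$ rows of $V$. By the Cauchy–Binet formula,
$$\det(V'R)=\sum_{|J|=j'}\det V'_J\,\det R_J .$$
Each term in the expansion of $\det V'_J$ is a squarefree monomial in the $x_{l,a}$. This monomial determines both $J$ and the permutation that produced it. The monomials are therefore distinct, and so independent over $\mathbb K_0$. Their coefficients $\det R_J$ lie in $\mathbb K_0$ and are not all zero. Hence $\det(V'R)\ne0$, which proves (5).

For a $\mathbb K_0$-linear map $\Xi:\mathbb K_0^{c\kappa e}\to\mathbb K^{Le}$, define
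$$\Psi_\Xi(z_1,\dots,z_L)=\sum_{l=1}^Lv_l\otimes\Xi z_l\ \in\ \mathbb K^c\otimes_{\mathbb K}\mathbb K^{Le}.$$
The domain and target of $\Psi_\Xi$ both have dimension $Lc\kappa e$ over $\mathbb K_0$. Let $\mathcal B$ be the linear space of these maps for $e=1$. For general $e$, they are exactly the $e\times e$ block matrices with blocks in $\mathcal B$.

To apply the quoted theorem, take a subspace $\mathcal W$ of the domain for $e=1$. Let $\mathcal U\subseteq\mathbb K_0^L$ be spanned by the vectors $u=(\phi(z_1),\dots,\phi(z_L))$, where $(z_1,\dots,z_L)\in\mathcal W$ and $\phi$ is a linear functional on $\mathbb K_0^{c\kappa}$. Put $j=\dim\mathcal U$. Taking $\phi$ to be each coordinate functional shows that $\dim\mathcal W\le jc\kappa$.

On the other hand, choose $\Xi z=\phi(z)f$ with $f\in\mathbb K^L$. Then $\Psi_\Xi(z_1,\dots,z_L)=Vu\otimes f$. So $\mathcal B(\mathcal W)$ contains $\operatorname{span}_{\mathbb K}(V\mathcal U)\otimes_{\mathbb K}\mathbb K^L$, whose dimension over $\mathbb K_0$ is at least $jc\kappa$ by (5).

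The quoted theorem now gives an $e$ for which $\det\Psi_\Xi$ is a nonzero polynomial in the entries of $\Xi$. The first $ce$ coordinates of $\Xi$ form a square matrix over $\mathbb K_0$, whose determinant is another nonzero polynomial. Since $\mathbb K_0$ is infinite, some $\Xi$ makes both determinants nonzero. Let $\mathcal D$ be its image. The second determinant gives (a). The first lets us solve (3) with $A_{ll}=\Xi z_l$, which gives (b). ∎

*Proof of Theorem 2.* For (a), memory sharing with $(0,K/L)$ reduces the claim to $M=N/K$. Take $e$ and $\mathcal D$ from Lemma 3. Split each file into $K$ parts $W_n^i$ of $Le$ packets each, and let user $i$ store $W_n^i$ for all $n$.

Put $A_{ki}=W_{d_k}^i+W_{d_i}^k$ for $k\ne i$, and fill in the diagonal by Lemma 3. It suffices for user $k$ to learn column $A_k\in(\mathbb K^{Le})^K$. Maps on $\mathbb K^K$ will act on each of the $Le$ coordinates separately.

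Choose $\Lambda_0\in\mathbb K^{K\times\rho}$ with $G\Lambda_0=I$. The operator $I+G\nabla$ acts on $\mathbb K^\rho$, which has finite dimension over the infinite field $\mathbb K_0$. So $I+G\nabla+\tau I$ is invertible for some $\tau\in\mathbb K_0$. Put $\Lambda=\tau\Lambda_0$ and
$$\Theta v=v+(\nabla+\Lambda)Gv,\qquad v\in\mathbb K^K .$$
The map $\Theta$ fixes every vector of $\ker G$. It is also injective. Indeed, $\Theta v=0$ gives $(I+G\nabla+\tau I)Gv=0$, so $Gv=0$, and then $v=\Theta v=0$.

Let $p_k=GA_k$, so that $\sum_kg_kp_k^T=GAG^T=0$. Symmetry gives $\sum_kg_k(A_k)_i=p_i$. By Lemma 2, for every $i$,
$$\sum_kg_k(\Theta A_k)_i=p_i-p_i+0=0. \tag{6}$$

We next remove the redundant rows. In the notation of Lemma 3, let $\ell\in\mathbb K^K$ consist of $L$ ones followed by the entries of $-\sum_lx_l$. Then $G\ell=0$, and no entry of $\ell$ is zero. Define
$$\mathcal N=\{(\ell_1z,\dots,\ell_Kz):z\in\mathbb K^{Le},\ z_1=\dots=z_{ce}=0\}.$$
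This is a $\mathbb K$-subspace of dimension $(L-c)e$, and $\Theta$ fixes it pointwise. Choose a $\mathbb K$-linear map $\Pi:(\mathbb K^{Le})^K\to\mathbb K^n$ with kernel $\mathcal N$, where $n=(KL-L+c)e$. By (6) and $\mathbb K$-linearity, each of the $n$ coordinates of $(\Pi\Theta A_1,\dots,\Pi\Theta A_K)$ is a valid row. The servers deliver these rows in $n$ slots.

Suppose that two candidates for $A_k$ give the same value of $\Pi\Theta A_k$. Their difference lies in $\Theta^{-1}\mathcal N=\mathcal N$, so it equals $(\ell_1z,\dots,\ell_Kz)$ with $z$ as above. Its $k$th entry $\ell_kz$ lies in $\mathcal D$ and has its first $ce$ coordinates zero. By Lemma 3(a), $z=0$. So every user decodes. A file has $KLe$ packets, and therefore
$$T\to\frac{L(K-1)+c}{KL}=\overline T(N/K).$$

For (b), fix $\mathbf H$ with any $L$ rows independent. The hypothesis implies $N\ge\rho+1$. Let users $1,\dots,L$ all request $W_1$, and let user $L+j$ request $W_{j+1}$ for $j\in[\rho]$. Put
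$$\xi_j=H(\mathbf X\mid Z_{[L+j]},W_{[j+1]}),\qquad 0\le j\le\rho .$$
The blocks $Y_1,\dots,Y_L$ determine $\mathbf X$, and each of these users decodes $W_1$. Hence
$$\xi_0\le\sum_{k=1}^LH(Y_k\mid Z_k,W_1)\le L(T-1)+\sum_{k=1}^LI(W_1;Z_k).$$
From here we adapt the argument of [14]. User $L+j$ decodes $W_{j+1}$, so
$$\xi_{j-1}\ge H(\mathbf X\mid Z_{[L+j]},W_{[j]})=1-I(W_{j+1};Z_{[L+j]}\mid W_{[j]})+\xi_j .$$
Summing over $j$ and using $\xi_\rho\ge0$ gives
$$LT\ge K-\sum_{k=1}^LI(W_1;Z_k)-\sum_{j=1}^\rho I(W_{j+1};Z_{[L+j]}\mid W_{[j]}). \tag{7}$$

Let $\eta(s,j)$ be the average of $H(Z_U\mid W_J)$ over all sets $U$ of $s$ users and $J$ of $j$ files. Put $s_0=1$ and $s_j=L+j$ for $j\ge1$, and define
$$u_j=\frac{\eta(s_j,j)}{s_j},\qquad \iota_j=\frac{\eta(s_j,j)-\eta(s_j,j+1)}{s_j}.$$
Averaging (7) over all orderings of the users and files yields
$$LT\ge K-\sum_{j=0}^\rho(L+j)\iota_j. \tag{8}$$
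We also have
$$u_0\le M,\qquad u_{j+1}\le u_j-\iota_j\ \ (j<\rho),\qquad(N-j)\iota_j\le u_j. \tag{9}$$
The middle inequality is Han's. The last holds because the files are independent, so that $\sum_{n\notin J}I(W_n;Z_U\mid W_J)\le H(Z_U\mid W_J)$.

Let $\beta_j=\frac1{N-j}\sum_{i=j}^\rho(L+i)$. The hypothesis of (b) says that $\beta_0\le L$. The identity
$$(N-j-1)\beta_{j+1}=(N-j)\beta_j-(L+j)$$
then gives $\beta_j\le L$ for all $j\le\rho$.

We claim that $\sum_{i=j}^\rho(L+i)\iota_i\le\beta_ju_j$. For $j=\rho$ this follows from (9). If it holds for $j+1$, then by (9) the sum for $j$ is at most
$$(L+j-\beta_{j+1})\iota_j+\beta_{j+1}u_j\le\Big(\frac{L+j-\beta_{j+1}}{N-j}+\beta_{j+1}\Big)u_j=\beta_ju_j .$$
The case $j=0$ and (8) give $LT\ge K-\beta_0M=L\overline T(M)$, which proves (b).

Finally, suppose that $N\ge K\ge6$ and $c\le L$. If $\rho\ge3$ then $\rho\le c\le L$, and if $\rho\le2$ then $L\ge4$. In both cases $L\ge K/2$. Therefore
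$$(\rho+1)(K+L)=K^2+K-L(L-1)\le\tfrac34K^2+\tfrac32K\le K^2\le2LN,$$
so both (a) and (b) apply. ∎

In the range where Theorem 2 is exact, the optimal saving over $K/L$ is $(\rho+1)(L+1)/(2K)$ times that of the scheme in [5]. This factor exceeds one whenever $\rho\ge2$ and $L\ge2$, and it is about $\sqrt{K/2}$ at the largest allowed $\rho$.

The theorem also shows that Theorem 1 needs distinct requests. Take $K=N\ge6$, $\rho(\rho+1)\le2K$, and the cache size $M=1/K$ of [10]. Then
$$K-LT^*_{\rm d}(1/K)=1,\qquad K-LT^*_{\rm a}(1/K)=\frac{(\rho+1)(K+L)}{2K^2}<\frac{\rho+1}K .$$
So distinct requests, which [10] adopts as the worst case, are not the worst case for these parameters.

## IV. Conclusions

In random linear networks over large binary fields, with $K=N$ and distinct requests, the exchange of $1/K$ of a file for one server continues to first order as long as $M=o(1)$ and $M\le1-L/K$. For arbitrary requests, we found the exact delivery time when $M\le N/K$, $N\ge K\ge6$ and $(K-L)(K-L+1)\le2K$. Uncoded placement is optimal there.

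Both schemes are linear over $\mathbb F_2$ rather than $\mathbb F_q$, and both need very long symbols. The second relies on characteristic two, and we have proved neither result for the Gaussian channel. We leave open the exact second-order term in (1), and whether Theorem 2(a) holds with more missing servers.
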